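# The Capture Radius of Critic-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint Generative Models and GANs train a generator with a critic that is fitted to the same inputs on which it is queried. We determine how far from the data such critics remain informative. We consider all procedures that fit $T\ge2$ critics in sequence, with arbitrary noise, arbitrary bounded losses and unlimited capacity, and with batch size and precision at most $k$. Their *capture radius* is the largest Wasserstein distance within which a generator is always scored clearly better than one that misses the data. In the unit ball of $\mathbb R^d$, the best possible capture radius is $\Theta(\min\{1,\sqrt{T\log k/d}\})$. Beyond this scale, on a random data set, every loss is nearly constant and the training signal is nearly independent of the generator's errors. A teacher denoiser corrects these errors in one call, whereas critics need $T\log k=\Omega(d)$. The Midpoint Divergence with bridge noise has capture radius $\Theta(d^{-1/2})$, which is optimal among procedures of constant size.

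## 1 Introduction

One-step generators are often trained against an auxiliary network. Distribution-matching distillation [4] uses a *teacher*, a denoiser fitted to the data alone. GANs [5] and the Midpoint Generative Models (MGM) of Shlenskii et al. [1] use only a *critic*, fitted to generated and real samples together. Critics have a known weakness: once a discriminator separates two distributions, its loss no longer depends on how far apart they are [6].

Many designs change what the critic sees or predicts. They include instance noise [6, 7], multiple noise levels [8], and MGM's vector-valued regression on a randomly flipped interpolant. Yet MGM still depends strongly on initialization. Its reported CIFAR-10 FID is 34.02 without a denoising warmup and 2.34 with one. Could a better interpolant, noise schedule or loss let a critic guide the generator from a distance, as a teacher does?

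We show that in high dimension no such choice works for all data, and we find the exact range of the best one. Take a data set of exponentially many random sign vectors. One generator reproduces each vector with 1% of its signs flipped, and another outputs unrelated vectors. No critic-based procedure of moderate size can tell these generators apart. The largest error at which the distinction is always possible is

$$
R^\star\asymp\min\Big\{1,\sqrt{T\log k/d}\Big\}.
$$

**Contributions.**

- We define *critic procedures* (§3.2), which cover every Midpoint Divergence, noisy and minibatch GAN objectives, and loops that retrain the critic after moving the samples. We prove that all of them have a plateau and cannot locate the generator's errors (§3.3). This gives an exponential separation between critics and teachers.
- We determine the optimal capture radius up to absolute constants, simultaneously in $d$, $T$ and $k$ (§3.4). We then show that the Midpoint Divergence attains it at constant size (§3.5).

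## 2 Background

We recall the Midpoint Divergence (§2.1) and introduce the random data sets used in our lower bounds (§2.2). Throughout, $p$ is the generator distribution and $q$ is the data distribution. Except in §3.1, both are supported in the Euclidean unit ball of $\mathbb R^d$. We write $W_1,W_2$ for the Wasserstein distances.

### 2.1 Midpoint Divergence

Let $X_0\sim p$, $X_1\sim q$, $\xi\sim\mathcal N(0,\mathrm{Id})$ and $B\sim\mathrm{Bernoulli}(1/2)$ be independent, and put $\Delta=X_1-X_0$. A stochastic interpolant $X_t=I_t(X_0,X_1)+\sigma_t\xi$ is *symmetric* if $I_t(x,y)=I_{1-t}(y,x)$ and $\sigma_t=\sigma_{1-t}$. Its flipped observation $\widetilde X_t$ equals $X_t$ if $B=0$ and $X_{1-t}$ if $B=1$. The generalized Midpoint Divergence of [1] is

$$
D(p,q)=\int_0^{1/2}\mathbb E\|\widetilde v_t(\widetilde X_t)\|^2\,dt,
\qquad
\widetilde v_t(x)=\mathbb E[\Delta\mid\widetilde X_t=x].
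$$

If $p=q$, the swap $(X_0,X_1,B)\mapsto(X_1,X_0,1-B)$ shows that $\widetilde v_t=0$. Conversely, $D=0$ implies $p=q$ [1]. We write $D_\sigma$ for the choice $I_t=(1-t)X_0+tX_1$ with bridge noise $\sigma_t^2=\sigma t(1-t)$.

### 2.2 Noisy Copies

Let $\mathcal X=\{\pm d^{-1/2}\}^d$ and $0<\varepsilon\le1/2$. An *$\varepsilon$-copy* of $y\in\mathcal X$ flips each sign independently with probability $\varepsilon$. If $y$ is uniform and $x$ is an $\varepsilon$-copy of $y$, we call $(x,y)$ an *$\varepsilon$-pair*. Its law is symmetric in $x$ and $y$. Bonami's hypercontractive inequality, in its two-function form [10, Chapters 9–10], gives

$$
\mathbb P(x\in E,\ y\in F)\le\big(\mathbb P(x\in E)\,\mathbb P(y\in F)\big)^{1/(2-2\varepsilon)}
\qquad\text{for all }E,F\subseteq\mathcal X. \tag{1}
$$

From $N$ independent $\varepsilon$-pairs $(x_i,y_i)$ we form

$$
q=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad p^\varepsilon=\frac1N\sum_{i=1}^N\delta_{x_i}. \tag{2}
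$$

Then $\mathbb E\,W_2^2(p^\varepsilon,q)\le4\varepsilon$, while $p^{1/2}$ is independent of the data.

## 3 The Capture Radius

In §3.1 we observe that the hidden flip of MGM becomes visible in high dimension. In §3.2 we define a class of procedures that contains the natural attempts to repair this, and in §3.3 we show that the whole class shares the same limitation. We determine its exact scale in §3.4 and return to the Midpoint Divergence in §3.5. Proofs are in Appendix A.

### 3.1 Leakage of the Hidden Flip

The flip removes the bias of the Flow Matching velocity only as long as the critic cannot infer $B$. This already fails for Gaussians.

**Proposition 3.1 (Spurious minimum).** *Let $p_a=\mathcal N(0,a^2\mathrm{Id}/d)$ for $a>0$, and let $q=p_1$. For every $a\ne1$,*

$$
\lim_{d\to\infty}D_0(p_a,q)=\tfrac12\big(1+a^2-\tfrac{\pi}{2}a\big).
$$

*For all large $d$, the function $a\mapsto D_0(p_a,q)$ has a non-global local minimizer $a_d$, with $a_d\to\pi/4$.*

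The limit is half of the naive unflipped objective that [1] rejects. The correct solution $a=1$ therefore lies in a well whose width shrinks with $d$. We next ask whether any other design can keep the well wide.

### 3.2 Critic Procedures

We give the critic exact knowledge of the distribution on which it is trained. The essential restriction is that it is queried on that same distribution.

**Definition 3.1 (Critic procedure).** Let $T\ge1$ be an integer and let $k\ge2$. A *$(T,k)$-procedure* starts from the state $S_0=(X_0,X_1,U)\sim p\otimes q\otimes\mathcal U[0,1]$, where $U$ supplies hidden randomness. In round $j=1,\dots,T$, it draws an observation $O_j\sim K_j(S_{j-1},\cdot)$ and a response $A_j$, and sets $S_j=(S_{j-1},O_j,A_j)$. The response is conditionally independent of $S_{j-1}$ given $O_j$. There are two types of round.

- **Sampling round.** The response consists of a fixed number, at most $k-1$, of independent samples from $\mathrm{Law}(S_{j-1}\mid O_j)$.
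- **Optimization round.** For a reward $\ell_j$ with values in $[0,1]$, a probability measure $\pi_j$ and a precision $\beta_j\in[0,k]$, the response has law proportional to
$$
\exp\big(\beta_j\,\mathbb E[\ell_j(a,S_{j-1},O_j)\mid O_j]\big)\,\pi_j(da).
$$

A *statistic* of the procedure is a function $V(p,q)=\mathbb E\,\phi(S_T)$, where $\phi$ takes values in $[0,1]$.

All spaces are standard Borel. The kernels $K_j$ and the other design choices are arbitrary and measurable, but they do not depend on $(p,q)$. The definition covers the following cases.

**Midpoint Divergences.** Observe $(t,\widetilde X_t)$ with $t\sim\mathcal U[0,1/2]$, and draw one posterior sample, with displacement $\Delta'$. Then $D=\frac12\mathbb E\langle\Delta,\Delta'\rangle$. Hence, for every symmetric interpolant,

$$
\tfrac12+\tfrac14D\quad\text{is a statistic of a }(1,2)\text{-procedure}. \tag{3}
$$

The same construction handles regression onto any bounded Hilbert-valued target.

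**Adversarial objectives.** A sampling round with a constant observation draws a minibatch. An optimization round is a softened best response to an arbitrary noisy, masked or mixed view of that batch.

**Training loops.** Any function of the state can serve as the updated generated sample, and later critics are fitted to these updated samples. For example, the MGM gradient with respect to a sample uses $\widetilde v_t$ and its Jacobian $-\sigma_t^{-1}\mathrm{Cov}(\Delta,\xi\mid\widetilde X_t)$. Both have unbiased estimates from posterior samples. A stochastic MGM step in sample space thus takes two rounds, one to draw fresh data and one to query the critic.

### 3.3 The Plateau

Our main theorem says that critic procedures cannot detect the correlation between $p^\varepsilon$ and $q$.

**Theorem 3.1 (Universal plateau).** *Let $p^\varepsilon,q$ be as in (2), with $N\le2^{d/2}$. Fix a $(T,k)$-procedure and put*

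$$
\eta=(3k)^{2T+7}N^{-\varepsilon}.
$$

*(a) Every statistic satisfies*

$$
\mathbb E\,\big|V(p^\varepsilon,q)-\mathbb E\,V(p^{1/2},q)\big|\le\eta.
$$

*(b) Run the procedure on $(p^\varepsilon,q)$ with $X_0=x_I$, where $I$ is uniform in $\{1,\dots,N\}$. Let $Y'$ be a fresh $\varepsilon$-copy of $X_0$. With laws taken over both the data set and the run,*

$$
\mathrm{TV}\big(\mathrm{Law}(S_T,y_I),\ \mathrm{Law}(S_T,Y')\big)\le\eta.
$$

Part (a) says that the loss is flat. Part (b) says that the entire history of a generated sample, including every update computed for it, reveals almost nothing about which of its signs are wrong. A procedure may begin by adding noise to its samples, so the conclusion also applies to Gaussian mixtures centered at these points.

The theorem extends to objectives with an exactly optimal critic.

**Corollary 3.1 (Minimax objectives).** *Let $(S,O)$ be a fixed randomized function of $M$ independent samples from $p\otimes q$. Let*

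$$
\mathcal L(p,q)=\sup_f\ \mathbb E\,\ell(f(O),S),
$$

*where $\ell$ takes values in $[0,1]$ and $f$ ranges over all measurable maps into a fixed set of at most $2^b$ elements. If $N\le2^{d/2}$ and $3\max\{M,2\}\le N^{\varepsilon/12}$, then*

$$
\mathbb E\,\big|\mathcal L(p^\varepsilon,q)-\mathcal L(p^{1/2},q)\big|\le(3b+2)N^{-\varepsilon/12}.
$$

Here $b$ bounds only the length of one output. The critic itself has unlimited capacity and may memorize both distributions.

A teacher behaves differently. Let $h_q(x)$ be the conditional mean of $X_1\sim q$ given that an $\varepsilon$-copy of $X_1$ equals $x$. This denoiser is fitted to the data alone.

**Corollary 3.2 (Teachers versus critics).** *Let $\varepsilon\le1/8$ and $N=\lfloor e^{d/20}\rfloor$. In the setting of Theorem 3.1(b), every function $\widehat Y$ of $S_T$ with values in the unit ball satisfies*

$$
\mathbb E\|\widehat Y-y_I\|^2\ge4\varepsilon(1-\varepsilon)-4\eta,
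\qquad\text{whereas}\qquad
\mathbb E\|h_q(X_0)-y_I\|^2\le8e^{-d/32}.
$$

The error $4\varepsilon(1-\varepsilon)$ is attained by $\widehat Y=(1-2\varepsilon)X_0$, which ignores the data. For fixed $\varepsilon$, halving it requires $T\log k=\Omega(d)$. A constant number of critics therefore needs exponential batch size or precision, and polynomial $k$ needs $\Omega(d/\log d)$ rounds.

The teacher and the critic can both see all the data. The difference is that the critic also sees the generated samples. It attributes an observation near $x_i$ to $x_i$ itself, so the nearby point $y_i$ has almost no effect on its answer.

### 3.4 Optimal Capture Radius

Call $p'$ *separated* from $q$ if their supports are at distance at least $1$. A minimal requirement on a loss is that it prefer a good generator to a separated one.

**Definition 3.2 (Capture radius).** For a margin $\gamma>0$, let $R_\gamma(V)$ be the supremum of those $R\ge0$ such that

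$$
V(p,q)\le V(p',q)-\gamma
$$

whenever $W_2(p,q)\le R$ and $p'$ is separated from $q$. It is $0$ if there is no such $R$. Let $R^\star_\gamma(d,T,k)$ be the supremum of $R_\gamma(V)$ over all statistics of $(T,k)$-procedures.

**Theorem 3.2 (Optimal capture radius).** *There are absolute constants $c,C>0$ such that, for all integers $d\ge1$, $T\ge2$, $k\ge2$ and all $\gamma\in(0,1/5]$,*

$$
c\min\left\{1,\sqrt{\frac{T\log k}{d}}\right\}
\le R^\star_\gamma(d,T,k)\le
\min\left\{1,\ C\sqrt{\frac{T\log k+\log(1/\gamma)}{d}}\right\}.
$$

*The upper bound also holds for $T=1$.*

On sign vectors and at fixed margin, this radius corresponds to about $T\log k$ wrong coordinates per sample, however large $d$ is.

### 3.5 Optimality of the Midpoint Divergence

The Midpoint Divergence reaches this limit using a single pair of samples.

**Theorem 3.3 (Capture radius of the Midpoint Divergence).** *For every $\sigma>0$,*

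$$
\tfrac12\big(W_1(p,q)-\sqrt{\sigma d}\big)_+^2\ \le\ D_\sigma(p,q)\ \le\ \big(1+6/\sqrt\sigma\big)W_1(p,q). \tag{4}
$$

*For $\sigma=1/(4d)$ this gives $R_{1/16}(D_\sigma)\ge1/(208\sqrt d)$. For every symmetric interpolant, $R_{1/16}(D)\le C/\sqrt d$ with an absolute constant $C$.*

The left inequality in (4) is a routine adaptation of the noiseless bound of Wang et al. [3, Proposition 3.1]. It shows that $D_{1/(4d)}$ detects every generator with $W_1\ge1$, whether or not the supports are separated.

By Theorem 3.2, no procedure of constant size improves on this radius by more than a constant factor. With constantly many rounds, polynomial batch size and precision gain only a factor of order $\sqrt{\log d}$.

## 4 Related Work

Our results connect three lines of work: zero-flow discrepancies, limitations of GANs, and lower bounds based on hypercontractivity.

**Zero-flow discrepancies.** Wang et al. [2] introduced the zero-flow criterion. Shlenskii et al. [1] developed it into a training objective and proved definiteness. Wang et al. [3] then proved $W_1^2\le2D_0$. These results show that a small loss certifies a good generator. *We ask when a good generator receives a better loss than a bad one, and answer this for all critic procedures.*

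**Limitations of GANs.** The closest predecessor is Arjovsky and Bottou [6], who proved saturation for disjoint or low-dimensional supports and proposed noise as a remedy. Wasserstein GANs [9] instead constrain the critic to be Lipschitz. Critics of bounded size can miss large Wasserstein distances for statistical [11] or cryptographic [12] reasons, and practical Wasserstein critics approximate that distance poorly [13]. *Our obstruction holds for every noise channel, for critics of unlimited capacity with exact population access, and across adaptive rounds.*

**Hypercontractivity and random instances.** The instance (2) and the use of (1) are standard in lower bounds for hashing and near-neighbor search [14, 15]. Khot and Naor [16] used Fourier analysis to show that the transportation metric on the cube embeds poorly into $L_1$. The principle that small influences force noise sensitivity is due to Benjamini, Kalai and Schramm [17], and we use Lindeberg's replacement method, as in [18]. Our matching construction adapts contrastive estimation [19], whose logarithmic dependence on batch size is well known [20]. *The new step is to show that the influences of individual samples stay spread out under repeated Bayesian conditioning.*

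## 5 Discussion and Limitations

Critics that are queried on their own training distribution are local in high dimension. Among those of constant size, the Midpoint Divergence already has the optimal range. A substantially longer range requires many more rounds or a change in how the critic is used.

Several such changes lie outside Definition 3.1. They include teachers, gradient penalties on critics of unlimited capacity, and a second adversary as in neural optimal transport [21]. The critic-only noise used in the experiments of [1] is also outside it, because that critic is trained on noisy points and queried on clean ones. We make no claim about flow-map methods.

The results are worst-case and asymptotic, and their constants give no numerical prediction for image benchmarks. They concern ideal critics and access to the generator through its samples. A network that does not fit individual generated samples may behave more like a teacher. Finally, we do not prove that training from scratch is impossible. For instance, a slowly moving target could keep a generator within the capture radius throughout training.

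## References

[1] D. Shlenskii, N. Gushchin, L. Novitskiy, D. V. Dylov, A. Korotin. Midpoint Generative Models. arXiv:2605.29920, 2026.

[2] Y. Wang, L. Wang, S. Liu, T. Suzuki. Zero-Flow Encoders. arXiv:2602.00797, 2026.

[3] Y. Wang, L. Wang, S. Liu, T. Suzuki. Zero-Flow Two-Sample Tests. arXiv:2607.21542, 2026.

[4] T. Yin et al. One-step diffusion with distribution matching distillation. CVPR, 2024.

[5] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[6] M. Arjovsky, L. Bottou. Towards principled methods for training generative adversarial networks. ICLR, 2017.

[7] C. K. Sønderby, J. Caballero, L. Theis, W. Shi, F. Huszár. Amortised MAP inference for image super-resolution. ICLR, 2017.

[8] Z. Wang, H. Zheng, P. He, W. Chen, M. Zhou. Diffusion-GAN: Training GANs with diffusion. ICLR, 2023.

[9] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

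[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[12] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206, 2022.

[13] J. Stanczuk, C. Etmann, L. M. Kreusser, C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

[14] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.

[15] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.

[16] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann., 2006.

[17] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.

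[18] S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab., 2006.

[19] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[20] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.

[21] A. Korotin, D. Selikhanovych, E. Burnaev. Neural optimal transport. ICLR, 2023.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

Put $c_t=(1-t)^2a^2+t^2$ and $\kappa_t=(t-(1-t)a^2)/c_t$. Then $X_t\sim\mathcal N(0,c_t\mathrm{Id}/d)$ and $\mathbb E[\Delta\mid X_t]=\kappa_tX_t$. Moreover,

$$
\kappa_t^2c_t=1+a^2-\frac{a^2}{c_t},\qquad\int_0^1\frac{dt}{c_t}=\frac{\pi}{2a}.
$$

Fix $a\ne1$ and $t<1/2$. The variable $F=\mathbb E[\Delta\mid\widetilde X_t,B]$ equals $\kappa_t\widetilde X_t$ or $\kappa_{1-t}\widetilde X_t$, according to $B$. Since $c_t-c_{1-t}=(1-2t)(a^2-1)\ne0$, the law of large numbers lets us guess $B$ from $\|\widetilde X_t\|^2$ with error probability tending to zero. Substituting this guess for $B$ changes $F$ by $o(1)$ in $L^2$, because $\mathbb E\|\widetilde X_t\|^4$ is bounded.

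Now $\widetilde v_t(\widetilde X_t)$ is the orthogonal projection of $F$ onto functions of $\widetilde X_t$. Therefore

$$
\mathbb E\|\widetilde v_t(\widetilde X_t)\|^2\to\mathbb E\|F\|^2=\tfrac12(\kappa_t^2c_t+\kappa_{1-t}^2c_{1-t}).
$$

The left side is at most $1+a^2$, so integrating over $t$ gives the stated limit.

For fixed $d$, Bayes' formula for $\widetilde v_t$ and dominated convergence show that $D_0(p_a,q)$ is continuous in $a$. For any fixed $\delta\in(0,1/5)$ and large $d$, its value at $\pi/4$ is below its values at $\pi/4\pm\delta$. It thus has a local minimizer between these points. This minimizer is not global, since $D_0$ vanishes only at $a=1$. ∎

### A.2 Proof of Theorem 3.1

We view the law of $S_T$ as a function of the weights of the data points and generated points. We show that the effects of inserting $x_i$ and $y_i$ are almost additive. The expectation of an additive function does not depend on how $x_i$ and $y_i$ are coupled.

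Put

$$
\Lambda=3k\ge6,\qquad n=T+1,\qquad\theta=\frac{\varepsilon}{1-\varepsilon}\in(0,1],\qquad m=N^{1-\varepsilon}.
$$

Then $m/N=m^{-\theta}=N^{-\varepsilon}$. Let $\mathcal Z=\{0,1\}\times\mathcal X$, where the first coordinate marks a point as generated or real. Let $\nu$ be the uniform law on $\mathcal Z$.

#### Step 1: Rounds as maps between densities

We first construct reference laws $\lambda_j$ that do not depend on $(p,q)$. Let $\lambda_0$ be uniform on $\mathcal X\times\mathcal X\times[0,1]$. Given $\lambda_{j-1}$, draw an observation using $K_j$. Write $do$ for its law, and fix a regular conditional law $\lambda_{j-1}(\cdot\mid o)$. In a sampling round with $r-1$ samples, append $r-1$ independent draws from $\lambda_{j-1}(\cdot\mid o)$. In an optimization round, append a draw from $\pi_j$. This defines $\lambda_j$.

We call each value $o$ a *fiber* of round $j$. For a function $h$ of the input state or the output state of that round, let $\langle h\rangle_o$ be its reference conditional mean given $o$. Put $\|h\|_o=\langle|h|\rangle_o$. Then $\|h\|=\int\|h\|_o\,do$ is its $L^1$ norm.

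If $S_{j-1}$ has density $P$, then $S_j$ has density $\Psi_j(P)$. In a sampling round,

$$
\Psi_j(P)(s_1,o,s_2,\dots,s_r)=\frac{P(s_1)\cdots P(s_r)}{\langle P\rangle_o^{\,r-1}}.
$$

In an optimization round,

$$
\Psi_j(P)(s,o,a)=P(s)\rho_a,\qquad
\rho_a=\frac{e^{\beta_jL_a}}{\int e^{\beta_jL_{a'}}\pi_j(da')},\qquad
L_a=\frac{\langle P\,\ell_j(a,\cdot,o)\rangle_o}{\langle P\rangle_o}.
$$

We set $\Psi_j(P)=0$ on fibers where $\langle P\rangle_o=0$.

For a nonzero weight vector $w=(w_0,w_1)\in[0,\infty)^{\mathcal Z}$, let $\Psi_0(w)$ be the $\lambda_0$-density of the measure

$$
4\,w_0\otimes w_1\otimes\mathcal U[0,1]\,/\,|w|_1.
$$

We regard $\Psi_0$ as having a single fiber, with the $\ell_1$ norm on its input. Define

$$
\Gamma_0(w)=w,\qquad\Gamma_{j+1}=\Psi_j\circ\Gamma_j\quad(0\le j\le T),\qquad\Gamma=\Gamma_n.
$$

All these maps are homogeneous of degree one. Hence, given the data set, $S_T$ has density

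$$
\frac{\Gamma(\mu)}{2N},\qquad\mu=\sum_{i=1}^N\big(\delta_{(0,x_i)}+\delta_{(1,y_i)}\big). \tag{5}
$$

Call a function *positive* if it is bounded and has a strictly positive infimum. Each $\Psi_j$ maps positive functions to positive functions and is smooth on them in the supremum norm. We write $\mathrm d$ for the derivative.

**Lemma A.1.** *Let $\Psi$ be one of $\Psi_0,\dots,\Psi_T$, let $P$ be positive, and let $h,h'$ be bounded. On every fiber,*

$$
\|\mathrm d\Psi(P)[h]\|_o\le\Lambda\|h\|_o,\qquad
\|\mathrm d^2\Psi(P)[h,h']\|_o\le\Lambda^2\,\frac{\|h\|_o\|h'\|_o}{\|P\|_o}. \tag{6}
$$

*Moreover, if $|h|\le P$ pointwise, then $|\mathrm d\Psi(P)[h]|\le\Lambda\Psi(P)$ pointwise.*

*Proof.* For a sampling round, the product rule gives the three claims with constants $2r-1$, $4r(r-1)$ and $2r-1$, where $r\le k$. For $\Psi_0$, using $|w_0|_1|w_1|_1\le|w|_1^2/4$, it gives $5$, $14$ and $3$.

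For an optimization round, put $\beta=\beta_j$, $\zeta=\|h\|_o/\|P\|_o$ and $\zeta'=\|h'\|_o/\|P\|_o$. We have

$$
\mathrm dL_a[h]=\frac{\langle h(\ell_j-L_a)\rangle_o}{\langle P\rangle_o},\qquad
\mathrm d^2L_a[h,h']=-\frac{\langle h\rangle_o\,\mathrm dL_a[h']+\langle h'\rangle_o\,\mathrm dL_a[h]}{\langle P\rangle_o}.
$$

These are bounded in absolute value by $\zeta$ and $2\zeta\zeta'$. With means and covariances taken under $\rho_a\pi_j(da)$,

$$
\mathrm d\log\rho_a=\beta(\mathrm dL_a-\mathbb E\,\mathrm dL),\qquad
\mathrm d^2\log\rho_a=\beta(\mathrm d^2L_a-\mathbb E\,\mathrm d^2L)-\beta^2\,\mathrm{Cov}(\mathrm dL[h],\mathrm dL[h']).
$$

It follows that $|\mathrm d\rho_a|\le2\beta\zeta\rho_a$ and $|\mathrm d^2\rho_a|\le(4\beta+5\beta^2)\zeta\zeta'\rho_a$. The three claims therefore hold with constants $1+2\beta$, $8\beta+5\beta^2$ and $1+2\beta$. Since $\beta\le k$ and $k\ge2$, all these constants are within the stated bounds. ∎

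The chain rule gives two consequences:

$$
\|\Gamma_j(w)-\Gamma_j(w')\|\le\Lambda^j|w-w'|_1, \tag{7}
$$

$$
\sum_{z\in\mathcal Z}w_z\,|\partial_z\Gamma_j(w)|\le\Lambda^j\,\Gamma_j(w)\quad\text{pointwise, for positive }w. \tag{8}
$$

For (8), iterate the last claim of the lemma starting from $h_z=\pm w_z$, with the signs chosen for the point under consideration.

Inequality (7) also holds when some weights vanish. Indeed, $\Psi_0$ is continuous. For $j\ge1$ and any integrable $P\ge0$, Scheffé's lemma gives $\Psi_j(\min\{P,i\}+1/i)\to\Psi_j(P)$ in $L^1$ as $i\to\infty$. So each $\Psi_j$ is $\Lambda$-Lipschitz on all nonnegative inputs.

#### Step 2: Second differences through one round

For $u>0$ and $\alpha,\alpha'\ge0$, define

$$
\psi_u(\alpha,\alpha')=\frac{\alpha\alpha'}{u+\alpha+\alpha'}.
$$

This function is nondecreasing in $\alpha$ and in $\alpha'$. For four functions indexed by $\{0,1\}^2$, write $\square P=P_{11}-P_{10}-P_{01}+P_{00}$.

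**Lemma A.2.** *Let $\Psi$ be as in Lemma A.1, and let $P_{00},P_{10},P_{01},P_{11}$ be positive. On a fixed fiber, put $u=\|P_{00}\|_o$, $\alpha=\|P_{10}-P_{00}\|_o$ and $\alpha'=\|P_{01}-P_{00}\|_o$. Then*

$$
\|\square\Psi(P)\|_o\le3\Lambda\|\square P\|_o+24\Lambda^2\psi_u(\alpha,\alpha').
$$

*Proof.* Put $c=\|\square P\|_o$, and assume by symmetry that $\alpha\le\alpha'$. Since $\|P_{11}-P_{01}\|_o\le\alpha+c$, the first bound in (6) gives

$$
\|\square\Psi(P)\|_o\le\Lambda(2\alpha+c).
$$

This suffices if $c\ge\alpha$. It also suffices if $\alpha'\ge u/4$, because then $\alpha\le6\psi_u(\alpha,\alpha')$.

In the remaining case, $c<\alpha\le\alpha'<u/4$. Extend $P_{ab}$ bilinearly to $(a,b)\in[0,1]^2$. The extension is positive and satisfies

$$
\|P_{ab}\|_o\ge u/4,\qquad\|\partial_aP_{ab}\|_o\le2\alpha,\qquad\|\partial_bP_{ab}\|_o\le2\alpha',\qquad\partial_a\partial_bP_{ab}=\square P.
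$$

By (6), $\|\partial_a\partial_b\Psi(P_{ab})\|_o\le\Lambda c+16\Lambda^2\alpha\alpha'/u$. Integrate over the square and use $\alpha\alpha'/u\le\frac32\psi_u(\alpha,\alpha')$. ∎

#### Step 3: Independent insertions

Inequality (8) controls only the influence of weight that is already present. To apply it to a newly inserted point, we add a small random background.

Let $g=(g_z)_{z\in\mathcal Z}$ have independent Gamma coordinates with shapes $m\nu(z)$ and scale $1$, independent of everything else. Then $g$ is almost surely positive and $\mathbb E|g|_1=m$. Fix any $\mu'\in[0,\infty)^{\mathcal Z}$ and put $w=\mu'+g$. For $0\le j\le T$ and a fiber $o$ of $\Psi_j$, define

$$
u=\|\Gamma_j(w)\|_o,\qquad
\alpha(z)=\|\Gamma_j(w+\delta_z)-\Gamma_j(w)\|_o,\qquad
Q_j(z,z')=\int\psi_u(\alpha(z),\alpha(z'))\,do.
$$

**Lemma A.3.** *If $z,z'\sim\nu$ are independent of each other and of $g$, then $\mathbb E\,Q_j(z,z')\le18\Lambda^{2j}/m$.*

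*Proof.* Define

$$
H_j(w;z,z')=\int\frac{\|\partial_z\Gamma_j(w)\|_o\,\|\partial_{z'}\Gamma_j(w)\|_o}{\|\Gamma_j(w)\|_o}\,do.
$$

Since $g\le w$, (8) and (7) give

$$
\sum_{z,z'}g_zg_{z'}H_j(w;z,z')\le\Lambda^j\sum_zg_z\|\partial_z\Gamma_j(w)\|\le\Lambda^{2j}|g|_1. \tag{9}
$$

A Gamma variable $G$ of shape $c$ satisfies

$$
\mathbb E[G\,F(G)]=c\int_0^\infty e^{-a}\,\mathbb E F(G+a)\,da\qquad\text{for every }F\ge0.
$$

Indeed, both sides equal $c$ times the mean of $F$ under shape $c+1$. Apply this identity twice, discard a nonnegative term when $z=z'$, and restrict both integrals to $[0,1]$. For fixed $z,z'$ this gives

$$
\mathbb E[g_zg_{z'}F(g)]\ge e^{-2}m^2\nu(z)\nu(z')\int_0^1\!\!\int_0^1\mathbb E F(g+a\delta_z+b\delta_{z'})\,da\,db.
$$

Taking expectations in (9), we obtain for random $z,z'$

$$
J_j:=\mathbb E\int_0^1\!\!\int_0^1H_j(w+a\delta_z+b\delta_{z'};z,z')\,da\,db\le\frac{8\Lambda^{2j}}m.
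$$

Next put $G_j(a,b)=\Gamma_j(w+a\delta_z+b\delta_{z'})$ and $C_j=\mathbb E\iint\|\partial_a\partial_bG_j\|\,da\,db$, with integration over $[0,1]^2$. We have $C_0=0$, and (6) gives $C_{j+1}\le\Lambda C_j+\Lambda^2J_j$. Since $\Lambda\ge6$, induction yields $C_j\le10\Lambda^{2j}/m$.

It remains to pass from derivatives to differences. Fix $g,z,z'$ and a fiber of $\Psi_j$, and put

$$
c=\iint\|\partial_a\partial_bG_j\|_o\,da\,db,\qquad
v=\int_0^1\min_{b\in[0,1]}\|\partial_aG_j\|_o\,da,\qquad
v'=\int_0^1\min_{a\in[0,1]}\|\partial_bG_j\|_o\,db.
$$

For every $b$ we have $\int_0^1\|\partial_aG_j(a,b)\|_o\,da\le v+c$, and the analogous bound holds in the other variable. Hence $\alpha(z)\le v+c$ and $\alpha(z')\le v'+c$. Likewise, $\|G_j\|_o\le u+v+v'+2c$ throughout the square. Therefore

$$
\psi_u(\alpha(z),\alpha(z'))
\le\frac{(v+c)(v'+c)}{u+v+v'+2c}
\le c+\frac{vv'}{u+v+v'+2c}
\le c+\iint\frac{\|\partial_aG_j\|_o\|\partial_bG_j\|_o}{\|G_j\|_o}\,da\,db.
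$$

Integrating over fibers and taking expectations gives $\mathbb E\,Q_j\le C_j+J_j$. ∎

#### Step 4: Correlated insertions

**Lemma A.4.** *Let $w=\mu'+g$ as above. Let $(x,y)$ be an $\varepsilon$-pair or a $\frac12$-pair, independent of $g$. For $a,b\in\{0,1\}$ put $\Gamma_j^{ab}=\Gamma_j(w+a\delta_{(0,x)}+b\delta_{(1,y)})$. Then*

$$
\mathbb E\|\square\Gamma_n\|\le3456\,\Lambda^{2n}N^{-\varepsilon}.
$$

*Proof.* Fix $j\le T$, the background $g$, and a fiber of $\Psi_j$. Direct differentiation gives

$$
\chi(s,s'):=\partial_s\partial_{s'}\psi_u(s,s')=\frac{u^2+us+us'+2ss'}{(u+s+s')^3}\ge0.
$$

Thus $\psi_u(\alpha,\alpha')=\int_0^\alpha\!\int_0^{\alpha'}\chi$. The function $\chi$ is symmetric, and $\int_0^\infty\chi(s,s')\,ds'=1$.

Let $F(s)=\nu(\alpha>s)$. Each of the events $\{\alpha(0,x)>s\}$ and $\{\alpha(1,y)>s\}$ has probability at most $2F(s)$. Both kinds of pair satisfy (1) with exponent $1/(2-2\varepsilon)=(1+\theta)/2$. With integrals over $(0,\infty)^2$, Hölder's inequality gives

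$$
\begin{aligned}
\mathbb E_{x,y}\,\psi_u(\alpha(0,x),\alpha(1,y))
&\le4\iint\big(F(s)F(s')\big)^{(1+\theta)/2}\chi\\
&\le4\Big(\iint\sqrt{F(s)F(s')}\,\chi\Big)^{1-\theta}\Big(\iint F(s)F(s')\,\chi\Big)^{\theta}\\
&\le4\big(\mathbb E_z\,\alpha(z)\big)^{1-\theta}\big(\mathbb E_{z,z'}\,\psi_u(\alpha(z),\alpha(z'))\big)^\theta.
\end{aligned}
$$

Here $z,z'\sim\nu$ are independent, and the last line uses $\sqrt{F(s)F(s')}\le(F(s)+F(s'))/2$.

Integrate over fibers and over $g$, using Hölder's inequality again. By (7) and Lemma A.3,

$$
\mathbb E\,Q_j\big((0,x),(1,y)\big)\le4\Lambda^{j(1-\theta)}\big(18\Lambda^{2j}/m\big)^\theta\le72\Lambda^{2j}N^{-\varepsilon}.
$$

Lemma A.2 now gives

$$
\mathbb E\|\square\Gamma_{j+1}\|\le3\Lambda\,\mathbb E\|\square\Gamma_j\|+1728\,\Lambda^{2j+2}N^{-\varepsilon}.
$$

Since $\square\Gamma_0=0$ and $3\Lambda\le\Lambda^2/2$, the claim follows by induction. ∎

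#### Step 5: Proof of (a)

Put $\mathcal V(w)=\frac1{2N}\int\phi\,\Gamma(w)\,d\lambda_T$. By (5), the statistic equals $\mathcal V(\mu)$. By (7),

$$
\mathbb E|\mathcal V(\mu+g)-\mathcal V(\mu)|\le\tfrac12\Lambda^nN^{-\varepsilon}.
$$

In $\mathbb E\,\mathcal V(\mu+g)$, replace the $N$ $\varepsilon$-pairs by $\frac12$-pairs one at a time. At each replacement, condition on the other pairs and let $\mu'$ be their weight vector. Write

$$
\Gamma_n^{11}=\Gamma_n^{10}+\Gamma_n^{01}-\Gamma_n^{00}+\square\Gamma_n. \tag{10}
$$

Each of the first three terms depends on at most one member of the pair. Its expectation is therefore unchanged by the replacement. By Lemma A.4, each replacement changes $\mathbb E\,\mathcal V(\mu+g)$ by at most $3456\Lambda^{2n}N^{-\varepsilon}/N$. Consequently,

$$
\big|\mathbb E\,V(p^\varepsilon,q)-\mathbb E\,V(p^{1/2},q)\big|\le3457\,\Lambda^{2n}N^{-\varepsilon}.
$$

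Finally, changing one pair changes $\mathcal V(\mu)$ by at most $2\Lambda^n/N$, again by (7). The Efron–Stein inequality bounds its standard deviation by $2\Lambda^nN^{-1/2}\le2\Lambda^nN^{-\varepsilon}$. Since $3459\le\Lambda^5$ and $2n+5=2T+7$, part (a) follows.

#### Step 6: Proof of (b)

Let $X_0(s)$ denote the initial generated sample recorded in the state $s$. Fix a measurable set $E$ of pairs $(s,y)$ and put

$$
\varphi(s,y)=\mathbf 1_E(s,y)-\mathbb P\big((s,Y')\in E\big),
$$

where $Y'$ is an $\varepsilon$-copy of $X_0(s)$. We must show that $|\mathbb E\,\varphi(S_T,y_I)|\le\eta$.

Let $c_i$ be the number of indices $l$ with $x_l=x_i$, and set

$$
\varphi_i(s)=c_i^{-1}\,\mathbf 1\{X_0(s)=x_i\}\,\varphi(s,y_i).
$$

Then $\sum_i|\varphi_i|\le1$. Given the data set and $S_T$, the index $I$ is uniform among those with $x_i=X_0$. Hence

$$
\mathbb E\,\varphi(S_T,y_I)=\frac1{2N}\sum_{i=1}^N\mathbb E\int\varphi_i\,\Gamma(\mu)\,d\lambda_T.
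$$

Replacing $\mu$ by $\mu+g$ changes the right side by at most $\frac12\Lambda^nN^{-\varepsilon}$. For each $i$, expand $\Gamma(\mu+g)$ by (10), with $(x_i,y_i)$ as the inserted pair and $w=\mu'+g$ as the remaining weight.

- The terms $\Gamma_n^{10}$ and $\Gamma_n^{00}$ do not depend on $y_i$. Conditionally on $g$ and all other points, $y_i$ is an $\varepsilon$-copy of $x_i$. So $\varphi_i(s)$ has conditional mean zero, and these terms contribute nothing.
- Rounds only append to the state, so the $S_0$-marginal of $\Gamma_n^{01}$ is $\Psi_0(w+\delta_{(1,y_i)})$. Its mass on $\{X_0=x_i\}$ is at most $4w_{(0,x_i)}$. Since $x_i$ is uniform and independent of $w$, this has mean at most $4(N+m/2)2^{-d}\le6/N$.
- The term $\square\Gamma_n$ contributes at most $3456\Lambda^{2n}N^{-\varepsilon}$, by Lemma A.4.

Summing these contributions gives

$$
|\mathbb E\,\varphi(S_T,y_I)|\le\tfrac12\Lambda^nN^{-\varepsilon}+\frac3N+1728\,\Lambda^{2n}N^{-\varepsilon}\le\eta.\qquad∎
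$$

### A.3 Proof of Corollary 3.1

Take $T=2$ and $k=\beta=N^{\varepsilon/12}/3$. The first round draws the minibatch. The second is an optimization round with observation $O$, reward $\ell$, precision $\beta$ and uniform prior. Let $V$ be its expected reward.

The response maximizes the conditional expected reward plus $1/\beta$ times the entropy, and the entropy is at most $b$. Thus $0\le\mathcal L-V\le b/\beta=3bN^{-\varepsilon/12}$.

Here $\eta=(3k)^{11}N^{-\varepsilon}=N^{-\varepsilon/12}$. Applying Theorem 3.1(a) at $\varepsilon$ and at $1/2$ gives $\mathbb E|V(p^\varepsilon,q)-V(p^{1/2},q)|\le2\eta$. Combining the two bounds proves the claim. ∎

### A.4 Proof of Corollary 3.2

Given $S_T$, the total variance of $Y'$ is $1-(1-2\varepsilon)^2=4\varepsilon(1-\varepsilon)$. Hence $\mathbb E\|\widehat Y-Y'\|^2\ge4\varepsilon(1-\varepsilon)$. Squared distances lie in $[0,4]$, so Theorem 3.1(b) gives the first inequality.

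For the second, $h_q(X_0)=\mathbb E[y_I\mid X_0,y_1,\dots,y_N]$. Its mean squared error is therefore at most that of the data point nearest to $X_0$. By Hoeffding's inequality,

$$
\mathbb P\big(\langle x_I,y_I\rangle\le\tfrac12\big)\le e^{-d/32},\qquad
\mathbb P\big(\exists\,l\ne I:\ \langle x_I,y_l\rangle\ge\tfrac12\big)\le Ne^{-d/8}\le e^{-d/32}.
$$

Outside these two events, the nearest data point is $y_I$. Its mean squared error is thus at most $8e^{-d/32}$. ∎

### A.5 Proof of Theorem 3.2

**Upper bound.** Taking $p=p'$ and $q$ to be point masses at distance $1$ shows that $R_\gamma(V)\le1$. By enlarging $C$, we may therefore assume $d\ge56$. Set

$$
N=\lfloor e^{d/20}\rfloor,\qquad\varepsilon=\frac{(2T+7)\log(3k)+\log(8/\gamma)}{\log N}.
$$

Since $\log N\ge d/40$, it suffices to prove $R_\gamma(V)\le4\sqrt\varepsilon$. This is immediate if $\varepsilon>1/2$. Otherwise $\eta=\gamma/8$. Construct $p^\varepsilon$ and $p^{1/2}$ from the same $q$. Each of the following events has probability at most $1/4$.

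- $W_2^2(p^\varepsilon,q)>16\varepsilon$. This follows from Markov's inequality.
- $p^{1/2}$ is not separated from $q$. This requires one of $N^2$ inner products to exceed $1/2$, which has probability at most $N^2e^{-d/8}\le e^{-d/40}$.
- $|V(p^\varepsilon,q)-V(p^{1/2},q)|\ge\gamma$. By Theorem 3.1(a), the left side has mean at most $2\eta$.

Some realization avoids all three events. It violates the condition in Definition 3.2 for every $R\ge4\sqrt\varepsilon$.

**Lower bound.** After $T-1$ sampling rounds with constant observations, the state contains $k^{T-1}$ independent samples from $p\otimes q$. Put

$$
K=\min\{k^{T-1},\lfloor e^d\rfloor\}\ge2,\qquad s=\frac1{10\sqrt d}.
$$

Let $p_s,q_s$ be the convolutions of $p,q$ with $\mathcal N(0,s^2\mathrm{Id})$. Let $P_0=q_s^{\otimes K}$, and let $P_1$ be obtained from it by replacing a uniformly chosen entry with a sample from $p_s$.

In the last round, draw a hidden fair bit $B$ and observe $O\sim P_B$. The critic returns $a\in\{0,1\}$, with uniform prior, reward $\mathbf 1\{a=B\}$ and precision $2$. Let $V$ be its probability of success.

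Put $\omega=2\mathbb P(B=1\mid O)-1$ and $\tau=\mathrm{TV}(P_0,P_1)=\mathbb E|\omega|$. Then $V=\frac12+\frac12\mathbb E[\omega\tanh\omega]$. Since $\frac34\omega^2\le\omega\tanh\omega\le|\omega|$ on $[-1,1]$,

$$
\tfrac12+\tfrac38\tau^2\le V\le\tfrac12+\tfrac12\tau.
$$

Suppose first that $p$ is separated from $q$. Test whether some entry of $O$ is at distance at least $1/2$ from the support of $q$. Gaussian concentration gives $\mathbb P(\|s\xi\|\ge1/2)\le e^{-8d}$. Hence $\tau\ge1-(K+1)e^{-8d}\ge0.99$, and $V\ge0.86$.

Suppose instead that $W_2^2(p,q)\le\log K/(8000d)$. Joint convexity of relative entropy gives

$$
\kappa:=\mathrm{KL}(p_s\|q_s)\le\frac{W_2^2(p,q)}{2s^2}\le\frac{\log K}{160}.
$$

If $\log K\le20$, data processing and Pinsker's inequality give $\tau\le\sqrt{\kappa/2}\le1/4$.

If $\log K>20$, put $L=dp_s/dq_s$, so that $\tau=\frac12\mathbb E_{P_0}|K^{-1}\sum_iL(O_i)-1|$. Split $L$ according to whether $L\le\sqrt K$. The bounded part has variance at most $\sqrt K$ under $q_s$. For the other part, use $\mathbb E_{p_s}(\log L)_+\le\kappa+1$ and Markov's inequality. This gives

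$$
\tau\le\tfrac12K^{-1/4}+p_s(L>\sqrt K)\le\tfrac12K^{-1/4}+\frac{2(\kappa+1)}{\log K}\le\tfrac14.
$$

In both cases $V\le0.625$, so the margin exceeds $1/5$. Thus $R_\gamma(V)^2\ge\log K/(8000d)$. The claim follows from $\log K\ge\frac12\min\{T\log k,d\}$. ∎

### A.6 Proof of Theorem 3.3

For the left inequality in (4), we follow [3] and keep track of the noise. For a smooth $1$-Lipschitz function $f$,

$$
\mathbb E f(X_1)-\mathbb E f(X_0)=\int_0^1\mathbb E\langle\nabla f(X_t),\Delta+\dot\sigma_t\xi\rangle\,dt.
$$

The contribution of $\Delta$ equals $2\int_0^{1/2}\mathbb E\langle\nabla f(\widetilde X_t),\widetilde v_t(\widetilde X_t)\rangle\,dt$, which is at most $\sqrt{2D_\sigma}$ by Cauchy–Schwarz. The contribution of the noise is at most $\sqrt d\int_0^1|\dot\sigma_t|\,dt=\sqrt{\sigma d}$. Kantorovich–Rubinstein duality gives $W_1\le\sqrt{2D_\sigma}+\sqrt{\sigma d}$.

For the right inequality, let $(X_0,X_0')$ be a $W_1$-optimal coupling of $p$ and $q$, independent of $(X_1,B,\xi)$. Build $\widetilde X_t'$ from $(X_0',X_1)$ in the same way as $\widetilde X_t$. Let $\widetilde v_t$ be the field of the pair $(p,q)$, chosen so that $\|\widetilde v_t\|\le2$ everywhere.

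Since $X_0'$ and $X_1$ are independent with the same law, $\mathbb E[X_1-X_0'\mid\widetilde X_t']=0$. Therefore

$$
\mathbb E\|\widetilde v_t(\widetilde X_t)\|^2
=\mathbb E\langle\widetilde v_t(\widetilde X_t),X_0'-X_0\rangle
+\mathbb E\langle\widetilde v_t(\widetilde X_t)-\widetilde v_t(\widetilde X_t'),X_1-X_0'\rangle.
$$

The first term is at most $2W_1$. Given $(X_0,X_0',X_1,B)$, the two observations are Gaussian, and their total variation distance is at most $\|X_0-X_0'\|/(\sqrt{2\pi}\,\sigma_t)$. The function $\langle\widetilde v_t(\cdot),X_1-X_0'\rangle$ takes values in $[-4,4]$. So the second term is at most $8W_1/(\sqrt{2\pi}\,\sigma_t)$. Using $\int_0^{1/2}\sigma_t^{-1}dt=\pi/(2\sqrt\sigma)$, we obtain

$$
D_\sigma\le\big(1+\sqrt{8\pi/\sigma}\big)W_1\le\big(1+6/\sqrt\sigma\big)W_1.
$$

Now take $\sigma=1/(4d)$. A separated generator has $W_1\ge1$, and hence $D_\sigma\ge1/8$. If $W_2\le1/(208\sqrt d)$, then $D_\sigma\le13\sqrt d\,W_1\le1/16$. This proves the lower bound on the capture radius. The upper bound follows from (3) and Theorem 3.2 with $T=1$, $k=2$ and $\gamma=1/64$. ∎
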